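# Optimal Test Set Bounds for Relational Data whose Sampling Order is only Approximately Known

Claude

*Autonomous unpublished manuscript*

Dhurandhar and Dobra bound the generalization error of a relational classifier by assuming that each loss is pulled, with strength $d$, towards the average of the losses sampled before it. Their bound does not use the sampling order. We determine how far it can be improved under the same assumptions, as a function of how well that order is known.

Suppose that $d\in(1/2,1)$ is known and that the $N$ test points form one dependent set. Suppose also that they are listed in an order whose normalized $\ell_q$ distance from the sampling order is at most $\eta$. At any fixed confidence level above $1/2$, the smallest achievable half-width of a test set bound has order
$$N^{-1/2}+\eta^{\min(qd,\,2)}\,N^{d-1}.$$
The lower bound holds for every estimator, even with zero-one loss, and a weighted hold-out error attains it. Thus any fixed positive level of disorder gives the same rate as complete ignorance of the order. We obtain matching bounds for every $d\in(0,1)$ and every fixed number of independent subsets. When the order is entirely unknown, we determine the effective sample size up to constants that depend only on $d$ and the confidence level.

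Additional Key Words and Phrases: Statistical Relational Learning, minimax lower bounds, effective sample size

## 1. INTRODUCTION

A test set of $N$ independent and identically distributed (i.i.d.) points determines the generalization error of a classifier to within order $N^{-1/2}$ [Hoeffding 1963]. In relational data the errors on linked points are correlated, and a test set can be worth much less than its size suggests [Jensen and Neville 2002]. A distribution-free bound certifies that it is worth at least a certain amount. To learn whether the certificate can be improved, one needs a lower bound that covers every way of using the data.

The bounds of [Janson 2004; Ralaivola et al. 2009; Dhurandhar and Dobra 2011] use only the pattern of dependence, so they do not shrink when all pairs of points are dependent. [Dhurandhar and Dobra n.d.] introduced a bound that uses the strength $d$ of the dependence. In their model, points are sampled one at a time. The conditional mean of each loss is a mixture of the generalization error and the running average of the earlier losses. They stress that the user need not know the sampling order. They also ask for better bounds under strong dependence with few independent subsets, and for a lower bound on the effective sample size that involves $d$.

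For zero-one loss, their model is the correlated Bernoulli process of [Drezner and Farnum 1993], whose symmetric case is the elephant random walk [Schütz and Trimper 2004]. [Heyde 2004] showed that the sample mean has a phase transition at $d=1/2$, above which its fluctuations have order $N^{d-1}$. Martingale treatments are given by [Bercu 2018; González-Navarrete et al. 2024]. [Kubota and Takei 2019] showed that, for the walk, fluctuations of the i.i.d. order remain after a random drift is removed. [Trinas and Valle 2026] proved a local limit theorem. These results describe the sample mean and leave open whether another estimator can do better. [Bercu and Laulin 2021] estimate the memory parameter from the exactly ordered path.

The closest statistical work concerns sampling along a referral tree. There the sample mean also has a critical threshold [Rohe 2019], which generalized least squares can overcome by using the tree [Roch and Rohe 2018]. This suggests that the sampling order is valuable in the relational model too. In a database, however, one usually has only a proxy for the order, such as time stamps or record numbers.

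In this paper we find the optimal rate given such a proxy. Our main result is the lower bound. It shows that an unknown, slight reordering of the test set can imitate a change in the generalization error, in the joint distribution of all the losses. Two kinds of reordering are extremal. One shuffles nearby points, and the other scatters a few early points through the list. They exchange roles at $qd=2$. We know of no earlier minimax result for this model with an approximately known order.

Section 2 fixes notation, and Section 3 defines the measures of dependence and disorder. Section 4 gives the assumptions and Section 5 the results. Section 6 compares them with earlier bounds, Section 7 treats the effective sample size, and Section 8 concludes. The lower bound is proved in the appendix.

## 2. PRELIMINARIES

The test set consists of $k$ known, mutually independent subsets of sizes $m_1,\dots,m_k$, with $N=\sum_j m_j$. The classifier is fixed and its losses are scaled to $[0,1]$. Within a subset of size $m$, we write $Z_1,\dots,Z_m$ for the losses in sampling order. We put $S_n=Z_1+\dots+Z_n$ and $[n]=\{1,\dots,n\}$.

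**Generalization Error (GE):** This is the common mean $\mu$ of the losses.

**Hold-out Error (HE):** This is the average of the $N$ losses. A *weighted hold-out error* is a linear combination of the listed losses whose weights are non-random and sum to one. The weights may be negative.

**Test Set Bound:** An estimator $\hat\mu$ gives a bound of half-width $t$ at confidence $1-\delta$ if $P[|\hat\mu-GE|\ge t]\le\delta$ in every instance allowed by the assumptions.

We write TV for total variation distance and KL for Kullback–Leibler divergence. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

## 3. STRENGTH OF DEPENDENCE AND DISORDER

The strength of dependence is a known number $d\in(0,1)$. We regard it as the parameter of Assumption 1 below and do not address its estimation. It determines the scale
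$$\sigma_m=m^{d-1}H_m^{1/2},\qquad H_m=\sum_{i=1}^m i^{-2d}.$$
We have $\sigma_m\ge m^{-1/2}$ and
$$\sigma_m\asymp\begin{cases}m^{-1/2},&d<1/2,\\ (\ln(1+m)/m)^{1/2},&d=1/2,\\ m^{d-1},&d>1/2.\end{cases}$$
These are the three regimes of [Heyde 2004].

Suppose the $i$th sampled point is listed in position $\pi(i)$. For $1\le q\le\infty$, the *disorder* of the permutation $\pi$ is
$$\operatorname{dis}_q(\pi)=\Big(\frac1m\sum_{i=1}^m\Big|\frac{\pi(i)-i}{m}\Big|^q\Big)^{1/q},$$
with the usual maximum when $q=\infty$. It lies in $[0,1]$, is nondecreasing in $q$, and is subadditive under composition. Three cases are familiar.

- For $q=\infty$, the quantity $m\operatorname{dis}_\infty(\pi)$ is the largest error in a position.
- For $q=2$, Spearman's rank correlation $\rho$ satisfies $1-\rho=6m^2\operatorname{dis}_2(\pi)^2/(m^2-1)$.
- For $q=1$, the quantity $m^2\operatorname{dis}_1(\pi)$ lies between the number of inverted pairs and twice that number [Diaconis and Graham 1977].

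## 4. SETUP

We impose two assumptions on each subset, with the same $\mu$, $d$, $q$ and $\eta$ for all subsets.

### 4.1 Assumption 1

We have $\mathbb EZ_1=\mu$ and, for $1\le n<m$,
$$\mathbb E[Z_{n+1}\mid Z_1,\dots,Z_n]=p_n(S_n),\qquad p_n(s)=(1-d)\mu+\frac{ds}{n}.\tag{1}$$
This is equivalent to the two assumptions of [Dhurandhar and Dobra n.d.] taken together.

Their setup mentions exchangeability in passing, but their theorems do not assume it, and neither do we. Indeed, (1) gives $\operatorname{Cov}(Z_1,Z_2)=d\operatorname{Var}Z_1$ and $\operatorname{Cov}(Z_1,Z_3)=\frac12d(1+d)\operatorname{Var}Z_1$. Hence three or more such losses are exchangeable only if they are constant. This asymmetry is why the order carries information.

### 4.2 Assumption 2

The loss $Z_i$ is listed in position $\pi(i)$, where $\pi$ is an unknown non-random permutation with $\operatorname{dis}_q(\pi)\le\eta$. The numbers $q\in[1,\infty]$ and $\eta\in[0,1]$ are known.

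At $\eta=0$ the order is known exactly. At $\eta=1$ the assumption is vacuous, and we recover the original setting.

## 5. RESULTS

We first state the lower bound and then show that it is attained. Define
$$\beta=\min(qd,2),\qquad w(m)=m^{-1/2}+\eta^\beta\sigma_m,\qquad \gamma=\sum_{j=1}^k w(m_j)^{-2}.$$

**THEOREM 1.** *Let $0<d<1$, $k\ge1$ and $0<\delta<1/2$. There is $c_0=c_0(d,k,\delta)>0$ with the following property. For all subset sizes, all $q$ and $\eta$, and every estimator $\hat\mu$, some instance with zero-one losses satisfies Assumptions 1 and 2 and has*
$$P\big[|\hat\mu-GE|\ge c_0\gamma^{-1/2}\big]>\delta.$$
*If $\eta\in\{0,1\}$ or $d<1/2$, then $c_0$ can be chosen independently of $k$.*

The hard instances are classification problems. Take constant inputs, make each subset a clique, let the classifier predict $0$, and give point $i$ the label $Z_i$. Access to the inputs, labels and links therefore does not help. The permutations in the theorem are fixed before the losses are drawn.

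**THEOREM 2.** *Let $0<d<1$. For all $k$, all subset sizes, and all $q$ and $\eta$, there is an explicit weighted hold-out error $\hat\mu$ such that Assumptions 1 and 2 imply*
$$P[|\hat\mu-GE|\ge t]\le2e^{-c\gamma t^2}\qquad\text{for all }t>0.$$

Both proofs use a sequence that describes how early losses influence later ones. For an integer $r\ge1$, put $A_n=n$ for $0\le n\le r$ and $A_{n+1}=(1+d/n)A_n$ for $n\ge r$. We call $a_i=A_i-A_{i-1}$ the *profile with prefix $r$*. It is positive and nonincreasing, and it equals $1$ on $[r]$. Directly from the recursion,
$$A_n\asymp r(n/r)^d,\qquad a_{n+1}=\frac{dA_n}{n}\le d,\qquad a_i-a_{i+1}=\frac{(1-d)a_i}{i}\tag{2}$$
for $n\ge r$ and $i>r$.

PROOF OF THEOREM 2. Consider one subset and the profile with prefix $1$. Let $\xi_i$ be $Z_i$ minus its conditional mean given the past. The standard martingale representation (see [Heyde 2004; Bercu 2018]) follows from (1) by induction:
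$$S_n-n\mu=A_n\sum_{l\le n}\xi_l/A_l.\tag{3}$$
Take weights $v_i$ summing to one and put $\Lambda=\sum_iv_ia_i$. By (3),
$$\sum_iv_iZ_i-\mu=\sum_lb_l\xi_l,\qquad b_l=v_l-\frac1{A_l}\sum_{i\le l}v_ia_i+\frac{\Lambda}{A_l}.$$
Consequently,
$$\|b\|_2\le2\sqrt m\,\max_i|v_i|+C|\Lambda|H_m^{1/2}.\tag{4}$$
We will arrange that $\|b\|_2\le Cw(m)$. For $m<8$, equal weights suffice.

For $m\ge8$, let $T_n$ be the sum of the first $n$ listed losses. Let $\mathcal N$ be the set of integers in $(m/4,m/2]$, so that $|\mathcal N|\ge m/8$. We use the estimate
$$\frac{\sum_{n\in\mathcal N}(A_nT_m-A_mT_n)}{\sum_{n\in\mathcal N}(mA_n-nA_m)}.\tag{5}$$
For $n\in\mathcal N$,
$$\frac{A_m}{m}=\frac{A_n}{n}\prod_{l=n+1}^m\Big(1-\frac{1-d}{l}\Big)\le e^{-(1-d)/2}\frac{A_n}{n}.$$
The denominator of (5) is therefore at least $c|\mathcal N|mA_m$. The weights sum to one and satisfy $|v_i|\le C/m$. Moreover,
$$|\Lambda|\le\frac{C}{m|\mathcal N|}\sum_{n\in\mathcal N}R_n,\qquad R_n=A_n-\sum_{i:\pi(i)\le n}a_i\ \ge0.$$

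We claim that the average of the $R_n$ is at most $C\eta^\beta m^d$. Since disorder is nondecreasing in $q$, we may assume $q\le2/d$. Say that $i$ *crosses* $n$ if exactly one of $i$ and $\pi(i)$ is at most $n$. Equally many indices cross in each direction, so
$$R_n=\sum_{i\text{ crosses }n}|a_i-a_n|.$$

An index $i>m/8$ crosses at most $|\pi(i)-i|$ values of $n$. By (2), each crossing contributes at most $Cm^{d-2}|\pi(i)-i|$. These indices thus contribute at most
$$Cm^d\operatorname{dis}_2(\pi)^2\le Cm^d\eta^{\min(q,2)}\le Cm^d\eta^\beta$$
to the average.

An index $i\le m/8$ that crosses some $n\in\mathcal N$ moves by more than $m/8$. There are at most $(8\eta)^qm$ such indices. Since the profile is nonincreasing, they contribute at most $A_{\lfloor(8\eta)^qm\rfloor}\le C\eta^{qd}m^d$ to each $R_n$. This proves the claim, and (4) gives $\|b\|_2\le Cw(m)$.

Given the past, $\xi_l$ has mean zero and lies in an interval of length one. Hoeffding's lemma yields $\mathbb E\exp(h\sum_lb_l\xi_l)\le\exp(Ch^2w(m)^2)$ for all real $h$. Now average the $k$ independent estimates with weights $w(m_j)^{-2}/\gamma$. The result satisfies $\mathbb Ee^{h(\hat\mu-\mu)}\le e^{Ch^2/\gamma}$, and Chernoff's bound finishes the proof. □

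The two theorems and the identities of Section 3 give the following thresholds.

**COROLLARY 1.** *Fix $1/2<d<1$ and $0<\delta<1/2$, and let $k=1$. The optimal half-width has order $N^{-1/2}+\eta^{\min(qd,2)}N^{d-1}$. In particular:*

- *A guarantee on the largest position error permits half-width $O(N^{-1/2})$ if and only if the guaranteed error is $O(N^{5/4-d/2})$.*
- *A guarantee on the number of inverted pairs permits half-width $O(N^{-1/2})$ if and only if the guaranteed number is $O(N^{1+1/(2d)})$.*

**Remark:** Suppose that we know exactly which $\lfloor m/2\rfloor$ points were sampled first, and nothing else about the order. List them first and use (5) with $\mathcal N=\{\lfloor m/2\rfloor\}$. Then $\Lambda=0$, so the half-width is $O(m^{-1/2})$. For $d>1/2$ and large $m$, one exact split is therefore worth more than a list in which every position is correct to within $m/100$.

## 6. COMPARISON OF BOUNDS

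Table I compares the bounds when the test set is a single clique, $d\in(1/2,1)$ is fixed, and the confidence level is fixed.

| Bound | Knowledge of the order | Order of half-width |
|---|---|---|
| [Janson 2004; Dhurandhar and Dobra 2011] | none | $1$ |
| [Dhurandhar and Dobra n.d.] | none | $d+N^{-1/2}$ |
| Optimal | none | $N^{d-1}$ |
| Optimal | Spearman correlation at least $\rho$ | $N^{-1/2}+(1-\rho)^dN^{d-1}$ |
| Optimal | at most $\eta N^2$ inverted pairs | $N^{-1/2}+\eta^dN^{d-1}$ |
| Optimal | position errors at most $\eta N$ | $N^{-1/2}+\eta^2N^{d-1}$ |

Table I. Each row marked optimal is both an upper and a lower bound.

**Applicability:** The first row does not require Assumption 1. The estimate (5) uses only $d$ and the list. For a single subset, $q$ and $\eta$ are needed to report its accuracy but not to compute it.

**Tightness:** The rate $N^{d-1}$ of HE under zero-one loss is due to [Heyde 2004]. Theorem 1 shows that no estimator improves on this rate without the order, or even with a guarantee of rank correlation $0.99$.

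## 7. BOUNDS ON EFFECTIVE SAMPLE SIZE

We take the effective sample size to be the inverse square of the optimal half-width at a fixed confidence $1-\delta>1/2$. Up to a constant, this is the size of an i.i.d. test set of equal accuracy. [Dhurandhar and Dobra n.d.], calibrating against their own inequality, place the effective sample size between $k$ and $k+(N-k)(1-d)$.

**Lower Bound:** By Theorem 2, it is at least a constant multiple of $\gamma$.

**Upper Bound:** By Theorem 1, it is at most $\gamma/c_0^2$.

In the original setting $\eta=1$, both constants depend only on $d$ and $\delta$, and
$$\gamma\asymp\begin{cases}N,&d<1/2,\\ \sum_j m_j/\ln(1+m_j),&d=1/2,\\ \sum_j m_j^{2-2d},&d>1/2.\end{cases}$$
For equal subsets and $d>1/2$, this is $k^{2d-1}N^{2-2d}$, a weighted geometric mean of $k$ and $N$. When the order is known exactly, $\gamma=N$.

## 8. CONCLUSION

For a fixed number of independent subsets, we have found the best rate of a test set bound under the dependence model of Dhurandhar and Dobra, at every level of $\ell_q$ disorder. Below $d=1/2$, the order does not affect the rate. Above it, the order is worth a power of $N$, and obtaining any part of that power requires the disorder to tend to zero.

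Our constants are not optimized and are not uniform in $d$. For $d\ge1/2$ and $0<\eta<1$, the constant in the lower bound also depends on $k$. We leave open the optimal rate in that range when $k$ grows.

## REFERENCES

Bercu, B. 2018. A martingale approach for the elephant random walk. *J. Phys. A 51*, 015201.

Bercu, B. and Laulin, L. 2021. How to estimate the memory of the elephant random walk. arXiv:2112.10405.

Dhurandhar, A. and Dobra, A. 2011. Distribution free bounds for relational classification. *Knowledge and Information Systems*.

Dhurandhar, A. and Dobra, A. n.d. Test set bounds for relational data that vary with strength of dependence. Manuscript.

Diaconis, P. and Graham, R. 1977. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B 39*, 262–268.

Drezner, Z. and Farnum, N. 1993. A generalized binomial distribution. *Comm. Statist. Theory Methods 22*, 3051–3063.

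Ehm, W. 1991. Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett. 11*, 7–16.

González-Navarrete, M., Lambert, R., and Vázquez Guevara, V. H. 2024. A complete characterization of a correlated Bernoulli process. arXiv:2404.07370.

Heyde, C. C. 2004. Asymptotics and criticality for a correlated Bernoulli process. *Aust. N. Z. J. Stat. 46*, 53–57.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA 58*, 13–30.

Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms 24*, 234–248.

Jensen, D. and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*. 259–266.

Kubota, N. and Takei, M. 2019. Gaussian fluctuation for superdiffusive elephant random walks. *J. Stat. Phys. 177*, 1157–1171.

Ralaivola, L., Szafranski, M., and Stempfel, G. 2009. Chromatic PAC-Bayes bounds for non-iid data. In *AISTATS*.

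Roch, S. and Rohe, K. 2018. Generalized least squares can overcome the critical threshold in respondent-driven sampling. *PNAS 115*. arXiv:1708.04999.

Rohe, K. 2019. A critical threshold for design effects in network sampling. *Ann. Statist. 47*. arXiv:1505.05461.

Schütz, G. M. and Trimper, S. 2004. Elephants can always remember: Exact long-range memory effects in a non-Markovian random walk. *Phys. Rev. E 70*, 045101.

Stam, A. J. 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control 2*, 101–112.

Trinas, H. and Valle, G. 2026. A superdiffusive local limit theorem for the elephant random walk and the breakdown of log-concavity. arXiv:2609.14753.

## A. PROOF OF THEOREM 1

All losses in this appendix are zero-one, so (1) determines their law. We take $\mu\in[1/4,3/4]$ and put $\lambda=(1-d)/4$. Then $p_n(s)\in[\lambda,1-\lambda]$ for $0\le s\le n$.

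We use Le Cam's method with two mixtures. First we show that the shuffled initial losses are nearly i.i.d. given a hidden parameter $u$. Given $u$, the mean of $Z_i$ is $\mu+(u-\mu)a_i$. Next we construct permutations that flatten this curve by an unknown factor, which makes it look like the curve for another pair $(\mu,u)$. Finally we show that the error counts in blocks of the list reveal almost nothing beyond the curve.

### A.1 Smoothness of the number of errors

Let $f_n(s)=P[S_n=s]$ and $g_n(s)=f_n(s)-f_n(s-1)$ for $s\in\mathbb Z$.

**LEMMA 1.** *We have $\sum_s|g_n(s)|\le C/(n\sigma_n)$. The Fisher information $I_n=\sum_{s=0}^n(\partial_\mu f_n(s))^2/f_n(s)$ is at most $C/\sigma_n^2$.*

PROOF. Extend $p_n$ affinely to all integers. Conditioning on $S_n$ and then taking differences gives
$$\begin{aligned}f_{n+1}(s)&=(1-p_n(s))f_n(s)+p_n(s-1)f_n(s-1),\\ g_{n+1}(s)&=(1-p_n(s))g_n(s)+p_n(s-2)g_n(s-1).\end{aligned}\tag{6}$$
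[Trinas and Valle 2026] use these recurrences at $\mu=1/2$ to obtain supremum bounds. We combine them with a projection argument in the spirit of Stam's inequality [Stam 1959].

Put $\psi=g_n/f_{n+1}$ on $\{0,\dots,n+1\}$ and $V_n=\mathbb E\psi(S_{n+1})^2$. Since $f_{n+1}(s)\ge\lambda(f_n(s)+f_n(s-1))$, we have $0<V_n\le2/\lambda$.

On the event $S_{n+1}=s$, set $\tilde p=p_n(s-1)/(1-d/n)$, so that $1-\tilde p=(1-p_n(s))/(1-d/n)$. Define
$$L=\frac{\tilde p}{p_{n+1}(s)}Z_{n+2}+\frac{1-\tilde p}{1-p_{n+1}(s)}(1-Z_{n+2}),\qquad U=\psi(S_{n+1})L.$$
Then $\mathbb E[L\mid S_{n+1}]=1$ and $|L-1|\le C/n$. We do not need $L$ to be nonnegative. By (6),
$$g_{n+1}(s)=(1-d/n)\,\mathbb E[U\mathbf 1\{S_{n+2}=s\}].$$
It follows that
$$\begin{aligned}\frac{V_{n+1}}{(1-d/n)^2}&=\mathbb EU^2-\mathbb E\operatorname{Var}(U\mid S_{n+2})\\&\le\Big(1+\frac C{n^2}\Big)V_n-\frac12\mathbb E\operatorname{Var}(\psi(S_{n+1})\mid S_{n+2}).\end{aligned}$$

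For $0\le s\le n$, the pair $(S_{n+1},S_{n+2})$ takes each of the values $(s,s+1)$ and $(s+1,s+1)$ with probability at least $\lambda^2f_n(s)$. Hence
$$\mathbb E\operatorname{Var}(\psi(S_{n+1})\mid S_{n+2})\ge\frac{\lambda^2}2\sum_{s=0}^nf_n(s)(\psi(s+1)-\psi(s))^2\ge\frac{\lambda^2}2V_n^2.$$
The last step uses Cauchy–Schwarz and the identity $\sum_sf_n(s)(\psi(s+1)-\psi(s))=-V_n$.

Thus $V_{n+1}\le\kappa_nV_n(1-cV_n)$, where $\kappa_n=(1-d/n)^2(1+C/n^2)$. This gives $V_{n+1}^{-1}\ge(V_n^{-1}+c)/\kappa_n$. Since $\prod_{l=i}^{n-1}\kappa_l^{-1}\ge c(n/i)^{2d}$, iteration yields
$$V_n^{-1}\ge cn^{2d}H_n=cn^2\sigma_n^2.$$
The first claim follows from $\sum_s|g_n(s)|\le V_n^{1/2}$.

For the second claim, differentiate the first line of (6). The derivative $\partial_\mu f_{n+1}$ is the image of $\partial_\mu f_n$ under the transition kernel, minus $(1-d)g_n$. In $\ell^2(1/f_{n+1})$, that image has norm at most $I_n^{1/2}$ by Jensen's inequality. Hence $I_{n+1}^{1/2}\le I_n^{1/2}+V_n^{1/2}$. In each of the three regimes of Section 3, this gives $I_n^{1/2}\le C\sum_{i\le n}(i\sigma_i)^{-1}\le C/\sigma_n$. □

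Integrating the Fisher bound shows that the laws $f_n$ and $\tilde f_n$ at two means a distance $\Delta$ apart satisfy
$$\operatorname{TV}(f_n,\tilde f_n)^2\le\sum_s\Big(f_n(s)^{1/2}-\tilde f_n(s)^{1/2}\Big)^2\le C\Delta^2/\sigma_n^2.\tag{7}$$

Fix $r\ge1$. Using $f_r$ at $\mu=1/2$, define a density on $[0,1)$ by
$$\varphi(u)=(r+1)f_r(\lfloor(r+1)u\rfloor),$$
and extend it by zero. By Lemma 1, the absolute sizes of its jumps sum to at most $C/\sigma_r$. By (3), $\operatorname{Var}S_r\le Cr^2\sigma_r^2$. Therefore
$$\sup\varphi\le\frac C{\sigma_r},\qquad\int|\varphi(u+h)-\varphi(u)|\,du\le\frac{C|h|}{\sigma_r},\qquad\int|u-\tfrac12|\varphi(u)\,du\le C\sigma_r.\tag{8}$$

**LEMMA 2.** *Draw $u$ from $\varphi$, and then draw $\tilde S$ from $\operatorname{Bin}(r,u)$. The law of $\tilde S$ is within $C/(\sigma_r\sqrt r)$ in total variation of the law of $S_r$ at $\mu=1/2$.*

PROOF. Let $U_{(1)}<\dots<U_{(r+1)}$ be the order statistics of $r+1$ independent uniform variables on $[0,1]$. Let $W_s$ count those below $s/(r+1)$. The density of $U_{(t+1)}$ is $(r+1)\binom rtu^t(1-u)^{r-t}$. Hence, for $0\le t\le r$,
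$$P[\tilde S=t]=\mathbb Ef_r(\lfloor(r+1)U_{(t+1)}\rfloor)=\sum_{s=0}^{r+1}g_r(s)P[W_s\le t].$$
Also $f_r(t)=\sum_sg_r(s)\mathbf 1\{s\le t\}$. Subtracting and summing over $t$ gives
$$\sum_t|P[\tilde S=t]-f_r(t)|\le\sum_s|g_r(s)|\,\mathbb E|W_s-s|\le\frac{\sqrt{r+1}}2\sum_s|g_r(s)|.$$
Now apply Lemma 1. □

### A.2 Permutations that flatten the profile

In this subsection and the next, $K\ge2$ and $D\ge4$ are integers with
$$r=KD,\qquad\sqrt m\le r\le m/4.\tag{9}$$
We use the profile with prefix $r$ and put $\bar a=A_m/m\le1$.

Let $J=\lfloor(m-r)/D\rfloor\ge3$. Set $n_{-1}=0$, $n_j=r+jD$ for $0\le j<J$, and $n_J=m$. *Block $j$* consists of the positions in $(n_{j-1},n_j]$. Its length $\ell_j$ is $r$ for $j=0$ and lies in $[D,2D)$ otherwise. Call $\pi$ *tame* if $|\pi(i)-i|\le D$ for all $i>r$.

**LEMMA 3.** *There are a number $\theta_0\in(0,1/2]$, numbers $\Phi_0,\dots,\Phi_J$, and tame permutations $\pi_\theta$ for $0\le\theta\le\theta_0$, such that*
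$$\Big|\sum_{i:\pi_\theta(i)\le n_j}a_i-n_j\bar a-(1-\theta)\Phi_j\Big|\le1\qquad(0\le j\le J).\tag{10}$$
*They can be chosen to satisfy whichever of the following we wish:*

(a) *$\operatorname{dis}_\infty(\pi_\theta)\le r/m$ and $\theta_0\ge cK^{-2}(r/m)^2$.*

(b) *$\operatorname{dis}_q(\pi_\theta)\le2(r/m)^{1/q}$ and $\theta_0\ge cK^{-1}(r/m)^d$.*

PROOF. *(a) Local reversals.* Take $\Phi_j=A_{n_j}-n_j\bar a$, which lies in $[0,A_{n_j}]$. At $j=J$, every permutation satisfies (10). At each $n=n_j$ with $j<J$, we must lower the partial sum $A_n$ by $\theta\Phi_j$, up to an error of one.

Reversing the interval $(n-\ell,n+\ell]$ lowers it by
$$\sum_{t=1}^\ell(a_{n+1-t}-a_{n+t}).$$
This quantity is zero at $\ell=0$ and increases with $\ell$ in steps of at most one. By (2), $a_i-a_{i+1}\ge cA_n/n^2$ for $n<i\le2n$. At $\ell=\lfloor D/2\rfloor$, the quantity is therefore at least $c(D/m)^2A_n$.

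Let $\theta_0$ be a sufficiently small constant times $(D/m)^2$. At each boundary, use the least $\ell$ for which the reduction is at least $\theta\Phi_j$. Since $\ell\le D/2$, the reversed intervals are disjoint, each affects only its own boundary, and no point moves by more than $D$.

*(b) Scattering early points.* Set $\theta_0=(1-d)D/(3A_m)$. This is at most $(1-d)/3$, and (2) gives the required lower bound. Take
$$\Phi_j=A_{n_j}-n_j\bar a-2\theta_0(A_m-A_{n_j}).$$
For $r\le n\le m$, the desired reduction of $A_n$ is now
$$R_n=\theta(A_n-n\bar a)+2(1-\theta)\theta_0(A_m-A_n).$$
We have $R_m=0$ and $R_r\le3\theta_0A_m=(1-d)D$. Also,
$$R_n-R_{n+1}=(2(1-\theta)\theta_0-\theta)a_{n+1}+\theta\bar a\in[0,1-d].$$

Put $\Gamma_n(t)=\sum_{i=n+1}^{n+t}(1-a_i)$, whose terms lie in $[1-d,1]$. Let $t_n$ be the least integer $t\ge0$ with $\Gamma_n(t)\ge R_n$. Then $t_r\le D$, $t_m=0$, and $|\Gamma_n(t_n)-R_n|\le1$.

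Since $\Gamma_{n+1}\ge\Gamma_n$ and $R_{n+1}\le R_n$, we have $t_{n+1}\le t_n$. Since
$$\Gamma_n(t_{n+1}+1)\ge1-d+R_{n+1}\ge R_n,$$
we also have $t_n\le t_{n+1}+1$. The sets $\mathcal S_n=\{t_n+1,\dots,n+t_n\}$ are therefore nested, with $|\mathcal S_n|=n$ and $\mathcal S_m=[m]$.

List $\mathcal S_r$ in increasing order, and then list the new element of each successive set. The first $n$ listed points have profile sum $A_{n+t_n}-t_n=A_n-\Gamma_n(t_n)$, which proves (10). Every index $i>t_r$ moves by at most $D$. Thus the permutation is tame, and its disorder is at most $(D/m)^{1/q}+D/m\le2(r/m)^{1/q}$. □

### A.3 The law of the block counts

Let $Q_{\mu,u}$ be the law under which $Z_1,\dots,Z_r$ are i.i.d. Bernoulli$(u)$ and the remaining losses follow (1). Put $x=u-\mu$. By induction,
$$e_i:=\mathbb EZ_i=\mu+xa_i.$$
For a permutation $\pi$, let
$$\mathcal I_j=\{i:\pi(i)\le n_j\},\qquad\mathcal B_j=\mathcal I_j\setminus\mathcal I_{j-1},\qquad Y_j=\sum_{i\in\mathcal B_j}Z_i.$$
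The next lemma says that the means of these counts nearly determine their joint law.

**LEMMA 4.** *For every $M=(M_0,\dots,M_J)\in\mathbb R^{J+1}$ there is a law $G_M$, not depending on $\mu$, $u$ or $\pi$, with the following property. If $|\mu-1/2|\le\lambda/4$, $\pi$ is tame, and*
$$\Big|\sum_{i\in\mathcal I_j}e_i-M_j\Big|\le|x|\qquad(0\le j\le J),$$
*then the law of $(Y_0,\dots,Y_J)$ under $Q_{\mu,u}$ is within $C(K^{-1/2}+K|x|)$ of $G_M$ in total variation.*

PROOF. Set $\chi_0=\chi_1=\chi_2=0$. For $j\ge3$, let $\chi_j$ be
$$\frac d{n_{j-3}}\,(Y_0+\dots+Y_{j-3}-M_{j-3})$$
truncated to $[-d(1+\lambda)/2,\ d(1+\lambda)/2]$. Under $G_M$, the count $Y_j$ given the earlier counts is binomial with $\ell_j$ trials. Its success probability is $(M_j-M_{j-1})/\ell_j+\chi_j$, truncated to $[0,1]$, where $M_{-1}=0$.

We may assume $|x|\le\lambda/4$, since otherwise the claim is trivial. Then $|e_i-1/2|\le\lambda/2$, and so $e_i+\chi_j\in[\lambda,1-\lambda]$. Define an intermediate law $F$ by generating $\mathcal B_0,\mathcal B_1,\dots$ in turn. Given the earlier blocks, the variables $Z_i$ with $i\in\mathcal B_j$ are independent Bernoulli$(e_i+\chi_j)$. All expectations and $L^2$ norms below are under $Q=Q_{\mu,u}$.

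*Step 1: Moments.* Let $X_n=S_n-\mathbb ES_n$, and let $\xi_i$ be the martingale differences under $Q$. For $n\ge r$,
$$\frac{X_{n+1}}{n+1}=\frac{n+d}{n+1}\cdot\frac{X_n}n+\frac{\xi_{n+1}}{n+1}.$$
Hence $\mathbb E(X_n/n)^2\le1/(4r)+\sum_{l>r}1/(4l^2)\le1/r$.

We have $Z_i-e_i=\xi_i$ for $i\le r$, and $Z_i-e_i=\xi_i+dX_{i-1}/(i-1)$ for $i>r$. Thus every set $\mathcal A\subseteq[m]$ satisfies
$$\Big\|\sum_{i\in\mathcal A}(Z_i-e_i)\Big\|_2\le|\mathcal A|^{1/2}+|\mathcal A|r^{-1/2}.\tag{11}$$
In particular, $\|\chi_j\|_2\le3r^{-1/2}$.

*Step 2: From $Q$ to $F$.* Both laws are products of one Bernoulli factor for each index. So $\operatorname{KL}(Q\|F)$ is the sum over $i$ of the expected log ratio of these factors. Let $i\in\mathcal B_j$. There are three cases.

First let $i>r$ and $j\ge3$, and put $n=n_{j-3}$. Tameness gives $n+D<i<n+5D$ and $\mathcal I_{j-3}\subseteq[n+D]\subseteq[i-1]$. Thus $\chi_j$ is determined by $Z_1,\dots,Z_{i-1}$. The $i$th term is then an expected divergence between Bernoulli laws, and it is at most
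$$C\,\mathbb E\Big(\frac{dX_{i-1}}{i-1}-\chi_j\Big)^2.$$
The variable $dX_{i-1}/(i-1)$ lies in the truncation interval, so removing the truncation can only increase this bound. Now
$$\begin{aligned}\frac{X_{i-1}}{i-1}-\frac1n\Big(\sum_{l\in\mathcal I_{j-3}}Z_l-M_{j-3}\Big)={}&-\frac{i-1-n}n\cdot\frac{X_{i-1}}{i-1}+\frac1n\sum_{l\in[i-1]\setminus\mathcal I_{j-3}}(Z_l-e_l)\\&+\frac1n\Big(M_{j-3}-\sum_{l\in\mathcal I_{j-3}}e_l\Big).\end{aligned}$$
The set $[i-1]\setminus\mathcal I_{j-3}$ has fewer than $5D$ elements, and $i\le6n$. By Step 1, the right side has norm at most $C\sqrt D/i$. These indices contribute at most $C\sum_{i>r}D/i^2\le C/K$.

Next let $i>r$ and $j\le2$. There are at most $3D$ such indices. Here $\chi_j=0$, so each contributes at most $C/r$.

Finally let $i\le r$. The term vanishes unless $\pi(i)>r$. At most $D$ indices in $[r]$ have $\pi(i)>r$, because by tameness at most $D$ later indices enter block $0$. Put $\psi_i=(Z_i-u)/(u(1-u))$. Since $1+\chi_j\psi_i\ge\lambda$, the term is
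$$-\mathbb E\ln(1+\chi_j\psi_i)\le-\mathbb E[\chi_j\psi_i]+C\,\mathbb E\chi_j^2.$$
We have
$$\mathbb E[\chi_j\psi_i]=\mathbb E[\chi_j\mid Z_i=1]-\mathbb E[\chi_j\mid Z_i=0]\ge0.$$
To see the inequality, generate the process from independent uniform variables. Each $p_n$ is increasing, so changing $Z_i$ from $0$ to $1$ decreases no loss, and $\chi_j$ is nondecreasing in the losses. Each such term is therefore at most $C/r$.

Altogether $\operatorname{KL}(Q\|F)\le C/K$. Pinsker's inequality gives $\operatorname{TV}(Q,F)\le CK^{-1/2}$.

*Step 3: From $F$ to $G_M$.* We use the following theorem of [Ehm 1991]. Consider a sum of $\ell$ independent Bernoulli variables whose parameters $\alpha_i$ have average $\bar\alpha\in(0,1)$. Its total variation distance from $\operatorname{Bin}(\ell,\bar\alpha)$ is at most
$$\frac{\sum_i(\alpha_i-\bar\alpha)^2}{(\ell+1)\bar\alpha(1-\bar\alpha)}.$$

Under $F$, the conditional law of $Y_j$ depends on the earlier blocks only through their counts. Replace each of these conditional laws by the binomial law with $\ell_j$ trials and the same mean. Coupling block by block shows that the joint law changes by at most
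$$\frac{Cx^2}D\sum_j\sum_{i\in\mathcal B_j}(a_i-a_{n_j})^2.$$
Indices $i\le r$ contribute at most $D$ to the double sum. An index $i>r$ in $\mathcal B_j$ has $|i-n_j|\le3D$, so its term is at most $\sum_{l\ge1:\,|l-i|\le3D}(a_l-a_{l+1})$. These terms sum to at most $6D+1$. The replacement therefore costs at most $Cx^2$.

The resulting binomial parameters lie in $[\lambda,1-\lambda]$ and differ from those of $G_M$ by at most $2|x|/\ell_j\le\lambda/2$. By the chain rule and (9), the divergence between the two chains is at most
$$C\sum_j\frac{x^2}{\ell_j}\le\frac{Cx^2m}{D^2}\le CK^2x^2.$$
Pinsker's inequality completes the proof. □

### A.4 Two generalization errors that cannot be distinguished

**LEMMA 5.** *For every $\epsilon>0$ there is $c_\epsilon>0$, depending only on $d$ and $\epsilon$, such that the following holds for all $m$, $q$, $\eta$ and $0<\Delta\le c_\epsilon w(m)$. There is a random permutation, independent of the losses and always of disorder at most $\eta$, for which the laws of the listed losses at $\mu=1/2$ and $\mu=1/2+\Delta$ are within $\epsilon$ in total variation.*

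PROOF. We will choose a large integer $K$, then a large number $K'\ge1$, and then a small $c_\epsilon\le K^{-2}$. All three depend only on $d$ and $\epsilon$. Since $w(m)\le C$, we may assume $\Delta\le\lambda/4$.

Suppose first that $\eta^\beta\sigma_m\sqrt m\le K'$. Use the identity permutation. The conditional success probabilities differ by at most $\Delta$, so the divergence is at most $Cm\Delta^2\le Cc_\epsilon^2(1+K')^2$. This suffices when $c_\epsilon$ is small. If $d<1/2$ and $K'$ is large, this case always applies.

We may therefore assume that $d\ge1/2$ and $\eta^\beta\sigma_m\sqrt m>K'$. In particular, $w(m)\le2\eta^\beta\sigma_m$.

*Choice of the permutation.* Put $\zeta=\eta^q$ if $qd\le2$, and $\zeta=\eta$ otherwise. Set
$$D=\lfloor\zeta m/(256K)\rfloor,\qquad r=KD.$$
We have $\zeta^d\ge\eta^\beta$ and $H_m\le1+\ln m\le Cm^{1-d}$. Hence
$$(\zeta m)^d\ge K'(m/H_m)^{1/2}\ge cK'm^{d/2}.$$
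By taking $K'$ large, we ensure that $D\ge4$, that (9) holds, and that $r\ge\zeta m/512$. We can also make $r$ exceed any prescribed constant.

Use Lemma 3(b) if $qd\le2$, and Lemma 3(a) otherwise. In both cases $\theta_0\ge cK^{-2}\eta^\beta$. Our permutation is $\tau'\circ\pi_\theta\circ\tau$, with three independent ingredients:

- $\theta$ is uniform on $[0,\theta_0]$;
- $\tau$ shuffles $[r]$ uniformly;
- $\tau'$ shuffles each block uniformly and independently.

Each shuffle moves points by at most $r$. If $qd\le2$, then $q\le4$, and the total disorder is at most $4(r/m)^{1/q}\le\eta$. Otherwise it is at most $3r/m\le\eta$.

*Reduction to two numbers.* Because of $\tau'$, the list is uniformly distributed given its block counts. So it suffices to compare the counts.

Because of $\tau$, the first $r$ losses are uniformly arranged given $S_r$, and the continuation depends on them only through $S_r$. The mixture $\int Q_{\mu,u}\varphi(u)\,du$ has the same conditional law given $S_r$. By Lemma 2 and (7), replacing the shuffled process by this mixture costs at most $C(r^{-1/2}+\Delta)/\sigma_r$ in total variation, at either value of $\mu$.

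Now condition on the independent variables $u$ and $\theta$, and put
$$y=\mu+x\bar a,\qquad z=(1-\theta)x.$$
By (10), Lemma 4 applies with $M_j=n_jy+z\Phi_j$. This map from $(y,z)$ to $M$ is the same for both values of $\mu$. By (8), $\mathbb E|x|\le C\sigma_r+\Delta$. The distance between the two laws of the list is therefore at most
$$C\Big(K^{-1/2}+K(\sigma_r+\Delta)+\frac{r^{-1/2}+\Delta}{\sigma_r}\Big)+\operatorname{TV}(\nu_0,\nu_1),\tag{12}$$
where $\nu_0$ and $\nu_1$ are the laws of $(y,z)$ at $\mu=1/2$ and $\mu=1/2+\Delta$.

*Comparison of $\nu_0$ and $\nu_1$.* Put $v=(y-1/2)/\bar a$, $h=\Delta/\bar a$ and $\omega=h/(\theta_0\sigma_r)$. Then
$$\begin{aligned}\text{under }\nu_0:&\quad v=u-\tfrac12,&&z=(1-\theta)v,\\ \text{under }\nu_1:&\quad v=u-\tfrac12+h-\Delta,&&z=(1-\theta)(v-h).\end{aligned}$$
Since $0\le h-\Delta\le h$, (8) shows that the two laws of $v$ are within $Ch/\sigma_r\le C\omega$.

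Given $v$, the two laws of $z$ are uniform on intervals whose endpoints differ by at most $h$. The first interval has length $\theta_0|v|$, so these laws are within $2h/(\theta_0|v|)$. This is at most $2\sqrt\omega$ unless $|v|<\sqrt\omega\,\sigma_r$. By (8), that event has $\nu_0$-probability at most $C\sqrt\omega$. As total variation never exceeds one, we obtain $\operatorname{TV}(\nu_0,\nu_1)\le C\sqrt\omega$.

Since $d\ge1/2$ and $r\ge\sqrt m$, we have $H_r\ge cH_m$. By (2), $\bar a\sigma_r\asymp m^{d-1}H_r^{1/2}\ge c\sigma_m$. Consequently,
$$\frac\Delta{\sigma_r}\le\omega=\frac\Delta{\theta_0\bar a\sigma_r}\le CK^2c_\epsilon.$$
Thus (12) is at most
$$C\Big(K^{-1/2}+K\sigma_r+\frac1{\sigma_r\sqrt r}+K\sqrt{c_\epsilon}\Big).$$
For $1/2\le d<1$, we have $\sigma_r\to0$ and $\sigma_r\sqrt r\to\infty$ as $r\to\infty$. Choose $K$ to make the first term small, then $K'$ for the middle two, and finally $c_\epsilon$ for the last. □

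PROOF OF THEOREM 1. Take $\epsilon=(1/2-\delta)/k$ and $\Delta=c_\epsilon\gamma^{-1/2}$. Since $\gamma^{-1/2}\le w(m_j)$ for every $j$, Lemma 5 applies to each subset. Use independent permutations for the subsets. The two laws of the whole test set are then within $1/2-\delta$ in total variation.

No estimate is at distance less than $\Delta/2$ from both $1/2$ and $1/2+\Delta$. So the two probabilities of the event $|\hat\mu-GE|\ge\Delta/2$ sum to at least $1/2+\delta>2\delta$, and one of them exceeds $\delta$. That probability is an average over permutations independent of the losses. It therefore exceeds $\delta$ for some fixed admissible permutations. This proves the theorem with $c_0=c_\epsilon/2$.

It remains to remove the dependence on $k$ in the stated cases.

- If $\eta=0$ or $d<1/2$, then $\gamma\asymp N$. With identity permutations, the divergence between the two laws is at most $CN\Delta^2$.
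- If $\eta=1$, then $w(m)\asymp\sigma_m$. Shuffle each subset uniformly, so that only its number of errors is informative. Squared Hellinger distance is subadditive over independent subsets, so (7) bounds it by $C\Delta^2\sum_j\sigma_{m_j}^{-2}\le C\gamma\Delta^2$.

In both cases the total variation distance is at most $C\Delta\sqrt\gamma$. The same two-point argument then applies with $\Delta\sqrt\gamma$ equal to a small constant depending only on $d$ and $\delta$. □
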